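# Worst-Case Round Complexity of Distributed Optimization with Local Constraints over Bidirectional and Directed Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Agents on a fixed, known network of diameter at most $m$ minimize the average of convex 1-Lipschitz objectives over the unit ball, subject to convex 1-Lipschitz local constraints with Slater margin $\sigma$. We ask how many rounds they need to agree on an exactly feasible $\varepsilon$-optimal point, in the worst case over the number of agents and the dimension. Local computation is free, and the number of bits per link and round is polynomial in the dimension. Let $K=1/(\sigma\varepsilon)$ be large. With bidirectional links the answer is $\Theta(mK)$. With directed links it is $\Theta(mK^2)$ whenever $m\ge\log^2K$, and a switching subgradient method driven by delayed feasibility bits is then optimal. On directed networks the exponent of $K$ changes at logarithmic diameter: it tends to 1 if $m=o(\log K)$ and to 2 if $m=\omega(\log K)$. The protocols are deterministic. The lower bounds hold for randomized protocols with arbitrary messages. They use high dimension and, in the directed case, very many agents.**

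## I. INTRODUCTION

A constraint that belongs to one agent must be respected by the whole network, however many other agents there are. Early distributed methods handled constraints by local projections or by multipliers for shared constraint functions [1], [2]. Masubuchi et al. [3] treated unshared constraint functions on directed graphs. They pass feasibility bits through the network and use the delayed result to run Polyak's switching subgradient method [4]. They prove convergence along a subsequence and give no rate. Switching methods naturally take order $1/\varepsilon^2$ steps, each delayed by up to the diameter. It is natural to ask whether this cost belongs to the method or to the problem.

Without local constraints, order $1/\varepsilon$ rounds suffice and are necessary for the usual classes of algorithms [5]–[7]. Lan and Zhang [8] reach this order for a maximum of structured nonsmooth functions on a star, whose center receives a separate cut from every agent. In deeper networks the cuts must be merged on the way. Entropy smoothing [9] merges them by weighted sums, at the price of a factor $\sqrt{\log N}$ for $N$ agents; see [10] for a recent switching method with such weights. For local affine equalities, the bounds of [11] depend on condition numbers of the network and of the constraints. Constraints consensus and cutting-plane consensus [12], [13] exchange sets of constraints whose size grows with the dimension. To our knowledge, it was not known what accuracy can be guaranteed on general networks independently of both their size and the dimension.

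This paper shows that the answer depends on whether a link can carry a reply. Let $\sigma$ be the Slater margin, $K=1/(\sigma\varepsilon)$, and $m$ a bound on the diameter. In the model of Section II, the worst-case number of rounds is as follows.

| Links | Diameter bound | Rounds |
|---|---|---|
| bidirectional | any $m$ | $\Theta(mK)$ |
| directed | $m=o(\log K)$ | $mK^{1+o(1)}$ |
| directed | $m=\omega(\log K)$ | $mK^{2-o(1)}$ |
| directed | $m\ge\log^2K$ | $\Theta(mK^2)$ |

Thus the switching rule of [3], implemented with spanning trees, is optimal in the last row, even against protocols that send polynomially many constraints per message. In the first two rows it can be improved almost quadratically or better. Kuhn and Oshman [14] separated directed from undirected networks for aggregation problems on unknown graphs. Here the graph is known, sums and maxima take $m$ rounds, and the separation comes from the geometry of the constraints.

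Section II states the problem and the communication model. Section III gives the bidirectional protocol, and Section IV gives two directed protocols. Section V proves the lower bounds, and Section VI concludes.

### *Notation*

$\|\cdot\|$ is the Euclidean norm, $X$ is the closed unit ball of $\mathbf R^n$, and $P_X$ is the projection onto $X$. We write $a^+=\max\{a,0\}$ and $\log=\log_2$. A bar denotes the mean of a sequence over $t=1,\dots,T$. TV is total variation distance.

## II. PROBLEM FORMULATION

Agent $i\in\{1,\dots,N\}$ holds functions $f^i,g^i:\mathbf R^n\to\mathbf R$. The problem is

$$\min_{x\in X}\ f(x):=\frac1N\sum_{i=1}^Nf^i(x)\quad\text{subject to}\quad g^i(x)\le0,\quad i=1,\dots,N. \tag{1}$$

*Assumption 1:* All $f^i$ and $g^i$ are convex and 1-Lipschitz.

*Assumption 2:* Some $x_s\in X$ satisfies $g^i(x_s)\le-\sigma$ for all $i$. The agents know $\sigma$ but not $x_s$.

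*Assumption 3:* The communication graph is fixed, strongly connected, known to all agents, and of diameter at most $m$.

Other Lipschitz constants and radii reduce to this case by scaling. Let $x_*$ be a minimizer and $f_*=f(x_*)$. An *$\varepsilon$-solution* is a feasible point of (1) with $f(x)\le f_*+\varepsilon$. Throughout,

$$\sigma,\varepsilon\in(0,1/4],\qquad K:=1/(\sigma\varepsilon)\ge512.$$

In each round, every agent performs an arbitrary measurable computation on its own functions and the messages it has received. It then sends $B$ bits on each outgoing link. Shared randomness is allowed. A protocol *solves* (1) if, on every admissible instance, all agents output the same $\varepsilon$-solution with probability at least $2/3$. A graph is *bidirectional* if the reverse of every link is a link.

*Definition 1:* $\mathsf R_{\rm dir}(m,\sigma,\varepsilon)$ is the least $R$ with the following property. For some $C=C(m,\sigma,\varepsilon)$, every $n$ and every graph satisfying Assumption 3 admit a protocol that solves (1) in $R$ rounds with $B\le(2n)^C$. The number $\mathsf R_{\rm bi}(m,\sigma,\varepsilon)$ is defined in the same way for bidirectional graphs.

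## III. A PROTOCOL FOR BIDIRECTIONAL NETWORKS

### *A. Penalty, formula tree and cuts*

Put $\gamma=1/(4K)$ and $z=(1-\varepsilon/4)x_*+(\varepsilon/4)x_s$. Then

$$g^i(z)\le-\gamma\ \text{ for all } i,\qquad f(z)\le f_*+\varepsilon/2. \tag{2}$$

Define the exact penalty

$$\Phi(x)=\frac{\sigma f(x)+4\max_i(g^i(x)+\gamma)^+}{\sigma+4}.$$

*Lemma 1:* If $x\in X$ and $\Phi(x)\le\Phi(z)+1/(10K)$, then $x$ is an $\varepsilon$-solution.

*Proof:* Let $a=\max_ig^i(x)$. The hypothesis and (2) give $f(x)+(4/\sigma)(a+\gamma)^+\le f_*+\varepsilon$. Suppose $a>0$. The point $(\sigma x+ax_s)/(\sigma+a)$ is feasible and lies within $2a/\sigma$ of $x$, so $f(x)\ge f_*-2a/\sigma$. The left side is then at least $f_*+2a/\sigma+\varepsilon$, a contradiction. ∎

We may assume $f^i(0)=0$. Fix a shortest-path tree directed toward agent 1. Each agent $i$ hosts four nodes of a *formula tree*:

- two leaves, representing $f^i$ and $(g^i+\gamma)^+$;
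- an averaging node, whose children are its first leaf and the averaging nodes of the agent's children, weighted by their numbers of leaves;
- a maximum node, whose children are its second leaf and the maximum nodes of the agent's children.

Agent 1 also hosts the root $o$, which averages its two inner nodes with weights $\sigma/(\sigma+4)$ and $4/(\sigma+4)$. Each node $v$ represents a convex 1-Lipschitz function $\Phi_v$, and $\Phi_o=\Phi$. The depth is at most $H:=m+2$. Each link carries at most two edges of this tree.

A protocol with $T$ steps uses the precision $\delta=1/(100HKT)$. A hat denotes rounding of every coordinate toward zero to a multiple of $\delta/\sqrt n$. This moves a vector by at most $\delta$ and does not increase its norm. An affine function is rounded through its slope and intercept, so $|\hat\ell(x)-\ell(x)|\le\delta(1+\|x\|)$.

At step $t$, node $v$ has a *model* $M_t^v$. At a leaf this is $\Phi_v$. At an inner node it is the maximum or weighted average, as appropriate, of the rounded affine functions $\hat\ell_t^c$ sent by the children $c$. A *cut step* with center $p$ and step size $\eta$ computes

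$$y_t^v=\arg\min_y\Big\{M_t^v(y)+\frac{\|y-p\|^2}{2\eta}\Big\},\qquad s_t^v=\frac{p-y_t^v}{\eta},$$

$$\ell_t^v(x)=M_t^v(y_t^v)+\langle s_t^v,x-y_t^v\rangle. \tag{3}$$

This is the aggregate cut of bundle methods [15]. Since $s_t^v\in\partial M_t^v(y_t^v)$, induction from the leaves gives

$$\|s_t^v\|\le1,\qquad M_t^v\le\Phi_v+2H\delta\ \text{ on }X. \tag{4}$$

Suppose all points $y_t^v$ have norm at most $Y\ge1$. Then $|\ell_t^v(0)|\le1+2Y$ at a leaf. The same bound holds at an inner node, whose cut is a convex combination of the received cuts. A rounded cut therefore takes $O(n\log(nY/\delta))$ bits.

### *B. The protocol*

The root produces points $x_t$. All nodes use the delayed reference $w_t=\hat x_{t-H}$, with $w_t=0$ for $t\le H$. For $t=1,\dots,T$:

1. A node $v$ with parent $p$ performs (3) with $\eta=1$ and center $w_t+r_{t-1}^v$, where $r_0^v=0$. It sends $\hat\ell_t^v$ to $p$.
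2. The root computes $x_t=y_t^o=\arg\min_{x\in X}\{M_t^o(x)+\frac12\|x-w_t\|^2\}$.
3. Each inner node $p$ replies to its children with $\hat u_t^p$, where $u_t^v:=y_t^v-w_t$ for every node $v$. Each child $v$ sets $r_t^v=\hat u_t^p+s_t^v$.

Agent 1 finally broadcasts the rounding of $\bar x$.

The steps are pipelined: a node of depth $d$ performs step $t$ in round $2t+H-d$. Its children's cuts for step $t$ and its parent's reply for step $t-1$ were computed one round earlier. The point $x_{t-H}$ was computed in round $2t-H$ and has had at least $d$ rounds to arrive. The protocol thus takes $2T+O(H)$ rounds, with a bounded number of vectors per link and round.

The analysis is a passivity argument (compare [16]), and the root's delayed update is the interleaving device of [17]. The point specific to maxima is that a node gives all its children the same reply. We can then follow the worst child without summing over children.

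By (3), $r_{t-1}^v=u_t^v+s_t^v$. Hence $\|u_t^v\|\le\|u_{t-1}^p\|+2$ for $t\geq 2$, and $\|u_1^v\|\le1$. Since $\|u_t^o\|\le2$, we can take $Y=2H+3$. Comparing the two expressions $r_t^v=\hat u_t^p+s_t^v$ and $r_{t-1}^v=u_t^v+s_t^v$ gives the identity

$$\ell_t^v(w_t+\hat u_t^p)+\tfrac12\|\hat u_t^p\|^2=M_t^v(y_t^v)+\tfrac12\|u_t^v\|^2+\tfrac12\|r_t^v\|^2-\tfrac12\|r_{t-1}^v\|^2. \tag{5}$$

It also gives $r_T^v=\sum_t(\hat u_t^p-u_t^v)$, so

$$T\|\bar y^p-\bar y^v\|\le\|r_T^v\|+T\delta. \tag{6}$$

Let $k_v$ be the height of $v$, and put $E=\frac12+T\delta(Y+3)$. We claim that

$$S_v:=\sum_{t=1}^T\Big[M_t^v(y_t^v)+\tfrac12\|u_t^v\|^2\Big]\ \ge\ T\Phi_v(\bar y^v)-k_vE. \tag{7}$$

At a leaf this is Jensen's inequality. Suppose it holds for a child $v$ of $p$. Summing (5) and using (6), we obtain

$$\begin{aligned}\sum_t\Big[\hat\ell_t^v(y_t^p)+\tfrac12\|u_t^p\|^2\Big]&\ge S_v+\tfrac12\|r_T^v\|^2-T\delta(Y+2)\\&\ge T\Phi_v(\bar y^p)-k_vE+\tfrac12\|r_T^v\|^2-\|r_T^v\|-T\delta(Y+3)\\&\ge T\Phi_v(\bar y^p)-k_pE.\end{aligned}$$

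Taking the maximum or the weighted average over the children proves (7) for $p$.

At the root, strong convexity and (4) give

$$\begin{aligned}M_t^o(x_t)+\tfrac12\|u_t^o\|^2&\le M_t^o(z)+\tfrac12\|z-w_t\|^2-\tfrac12\|z-x_t\|^2\\&\le\Phi(z)+\tfrac12\|z-w_t\|^2-\tfrac12\|z-w_{t+H}\|^2+(2H+2)\delta.\end{aligned}$$

Hence $S_o\le T\Phi(z)+H/2+T(2H+2)\delta$. Combining this with (7), the rounded output $x$ satisfies

$$\Phi(x)-\Phi(z)\le H/T+(2H^2+8H+3)\delta\le H/T+5H^2\delta.$$

With $T=\lceil20HK\rceil$, Lemma 1 yields the following.

*Theorem 1:* Under Assumptions 1–3, on every bidirectional graph, a deterministic protocol solves (1) in $O(mK)$ rounds with $B=O(n\log(nmK))$. The implied constants are absolute, and in particular independent of $N$.

## IV. PROTOCOLS THAT NEED NO REPLIES

In this section the graph is directed. In each step, agent 1 broadcasts a point along a shortest-path tree, and information returns along the tree of Section III. A step takes at most $2m$ rounds.

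### *A. Switching on feasibility bits*

We first record the rate of the rule of [3], [4] when trees replace consensus averaging. Start at $x_1=0$. Agent $i$ raises a flag if $g^i(x_t)>-\gamma/2$. Let $d_t$ be a subgradient at $x_t$ of one flagged $g^i$ if there is a flag, and of $f$ otherwise.

With rounding at each hop, agent 1 learns whether there was a flag, together with a vector $d_t'$ satisfying $\|d_t'\|\le1$ and $\|d_t'-d_t\|\le H\delta$. It takes $x_{t+1}$ to be the rounding of $P_X(x_t-d_t'/\sqrt T)$. Expanding $\|x_{t+1}-z\|^2$ and summing gives, for $T=\lceil256K^2\rceil$,

$$\frac1T\sum_t\langle d_t,x_t-z\rangle\le\frac1{\sqrt T}+2H\delta+2\delta\sqrt T<\frac\gamma2.$$

By (2), every flagged term exceeds $\gamma/2$. So unflagged steps exist, and their mean value of $f(x_t)-f(z)$ is below $\gamma/2$. The mean of the unflagged points satisfies $g^i\le-\gamma/2$ for all $i$ and $f\le f_*+\varepsilon/2+\gamma/2$. Its rounding is an $\varepsilon$-solution.

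*Theorem 2:* Under Assumptions 1–3, a deterministic protocol solves (1) in $O(mK^2)$ rounds with $B=O(n\log(nmK))$.

### *B. A faster protocol for small diameter*

A node can replace its parent's replies by a fractional derivative of its own past slopes, at a cost exponential in the depth. Fix $\theta\in(0,1/2]$ and write $(1-\zeta)^{1-\theta}=\sum_{j\ge0}c_j\zeta^j$. Then $c_0=1$ and $\sum_j|c_j|=2$. For vector sequences of length $T$, put

$$(As)_t=\sum_{j<t}c_js_{t-j},\qquad[s,s']=\sum_t\langle s_t,(As')_t\rangle,\qquad|s|^2=[s,s].$$

*Lemma 2:* We have $|s|^2\ge0$ and, with $s_0=0$,

$$[s,s']\le\theta^{-1}|s|\,|s'|,\qquad\sum_t\|s_t-s_{t-1}\|^2\le4\theta^{-1}|s|^2.$$

If $s$ is a constant sequence with $\|s_1\|\le1$, then $|s|^2\le2T^\theta$.

*Proof:* On the unit circle, the argument of $(1-\zeta)^{1-\theta}$ is at most $(1-\theta)\pi/2$ in absolute value. Its real part is therefore at least $\theta|1-\zeta|^{1-\theta}$, which is at least $\theta|1-\zeta|^2/4$. Extend the sequences by zero and apply Parseval's identity and the Cauchy–Schwarz inequality. This proves the first three claims.

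For a constant sequence of norm one, $|s|^2$ is the coefficient of $\zeta^{T-1}$ in $(1-\zeta)^{-1-\theta}$. It equals $\prod_{j=1}^{T-1}(1+\theta/j)\le(eT)^\theta\le2T^\theta$. ∎

Put $\eta=\theta^HT^{-\theta/2}$ and $\eta_d=\eta\theta^{-2d}$. Given the broadcast point $w_t\in X$, each node $v$ of depth $d$, including the root, performs (3) with step size $\eta_d$ and center $w_t-\eta_d\sum_{1\le j<t}c_js_{t-j}^v$. Equivalently,

$$y_t^v=w_t-\eta_d(As^v)_t,$$

so we can take $Y=1+2\theta^{-H}$.

Agent 1 chooses $w_t$ by the optimistic gradient method [18]. With $\nu=\theta\eta/4$ and $b_0=s_0^o=0$, it sets

$$w_t'=P_X(b_{t-1}-\nu s_{t-1}^o),\qquad w_t=\widehat{w_t'},\qquad b_t=P_X(b_{t-1}-\nu s_t^o).$$

The output is the rounding of $\bar w$.

For a node $v$ of depth $d$, now define $S_v=\sum_t\ell_t^v(w_t)-\frac{\eta_d}2|s^v|^2$. By (3),

$$\sum_tM_t^v(y_t^v)=S_v-\tfrac{\eta_d}2|s^v|^2.$$

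For any affine functions $\ell_t$ with slopes $s_t$, Lemma 2 gives

$$\sum_t\ell_t(y_t^v)=\sum_t\ell_t(w_t)-\eta_d[s,s^v]\ge\sum_t\ell_t(w_t)-\tfrac{\eta_{d+1}}2|s|^2-\tfrac{\eta_d}2|s^v|^2. \tag{8}$$

At a leaf, apply (8) to the constant sequence formed by a tangent of $\Phi_v$ at $\bar w$. This yields $S_v\ge T\Phi_v(\bar w)-\eta_{H+1}T^\theta$. At an inner node, apply (8) to the cuts of each child $c$. This shows that $S_v$ is at least the maximum, or weighted average, of the $S_c$, less $T\delta(1+Y)$. Therefore

$$S_o\ge T\Phi(\bar w)-\eta_{H+1}T^\theta-HT\delta(1+Y). \tag{9}$$

The optimality conditions of the two projections, together with Young's inequality, give

$$\nu\langle s_t^o,w_t'-z\rangle\le\tfrac12\|b_{t-1}-z\|^2-\tfrac12\|b_t-z\|^2+\tfrac{\nu^2}2\|s_t^o-s_{t-1}^o\|^2.$$

Summing, and using Lemma 2 and (4), we get

$$S_o\le T\Phi(z)+\frac2{\theta\eta}+T\delta(2H+1). \tag{10}$$

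Take $T=\lceil(40K\theta^{-H-2})^{1+\theta}\rceil$, so that $Y\le T$. By (9) and (10), the output $x$ satisfies

$$\Phi(x)-\Phi(z)\le2\theta^{-H-2}T^{\theta/2-1}+5HT\delta\le\frac1{10K},$$

because $(1+\theta)(1-\theta/2)\ge1$. Lemma 1 applies.

*Theorem 3:* Let $\theta\in(0,1/2]$ and $T=\lceil(40K\theta^{-m-4})^{1+\theta}\rceil$. Under Assumptions 1–3, a deterministic protocol solves (1) in $O(mT)$ rounds with $B=O(n\log(nT))$.

For fixed $m$, the choice $\theta=1/\ln K$ gives $O(K(\ln K)^{m+4})$ rounds.

## V. LOWER BOUNDS

Both lower bounds use one reduction. Let $d=n-1$. Suppose $p^i:\mathbf R^d\to\mathbf R$ are convex and 1-Lipschitz, and that some $x^\circ$ with $\|x^\circ\|\le1/2$ has $p^i(x^\circ)\le0$ for all $i$. Define

$$f^i(x,\xi)=\xi,\qquad g^i(x,\xi)=\tfrac12p^i(x)-2\sigma\xi.$$

Assumptions 1 and 2 hold with $x_s=(x^\circ,1/2)$, and $f_*\le0$. Hence every $\varepsilon$-solution $(x,\xi)$ satisfies

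$$\|x\|\le1,\qquad p^i(x)\le4/K\ \text{ for all }i. \tag{11}$$

Agents whose function is not specified below have $p^i=0$.

### *A. Bidirectional networks*

We embed pointer chasing in a chain like that of [7]. Alice and Bob hold maps $\phi_A$ and $\phi_B$ from $\{1,\dots,b\}$ to itself. Let $j_0=1$, and let $j_l=\phi_A(j_{l-1})$ for odd $l$ and $j_l=\phi_B(j_{l-1})$ for even $l$. We use the following result [19, Cor. 1.3], which sharpens [20]: a randomized protocol that announces the parity of $j_k$ with error at most $1/3$, using at most $k-2$ messages, communicates $\Omega(b/k)$ bits.

Let $k=\lfloor K/60\rfloor$ and $\zeta=1/(100k^3)$. In dimension $O(\zeta^{-2}\log(kb))$ there are unit vectors $e_{l,j}$, for $l\le k$ and $j\le b$, whose pairwise inner products are at most $\zeta$ in absolute value. To each sequence $i_0=1,i_1,\dots,i_k$ assign the point $(3\sqrt k)^{-1}\sum_{l\ge1}e_{l,i_l}$, which has norm at most $1/2$.

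Let $C_A$ be the convex hull of the points whose sequences obey $\phi_A$ at all odd $l$. Define $C_B$ likewise with $\phi_B$ and even $l$. The sequence $(j_l)$ gives a common point. On a bidirectional path with $m$ edges, give the two end agents the functions $\operatorname{dist}(\cdot,C_A)$ and $\operatorname{dist}(\cdot,C_B)$.

Suppose $x$ satisfies (11). Write its nearest point in $C_A$ as $(3\sqrt k)^{-1}\sum\alpha_{l,j}e_{l,j}$, where $\alpha_{l,\cdot}$ is the $l$-th marginal of a distribution on Alice's sequences. Define $\alpha'$ similarly for $C_B$. Put $\alpha_l=\alpha_{l,j_l}$ and $\alpha_l'=\alpha'_{l,j_l}$. Then $\alpha_1=1$, $\alpha_l\ge\alpha_{l-1}$ for odd $l>1$, and $\alpha_l'\ge\alpha_{l-1}'$ for even $l$.

The two nearest points are within $8/K$ of each other, and $\|\alpha-\alpha'\|_1\le2k$. Near-orthogonality gives

$$\Big(\sum_l|\alpha_l-\alpha_l'|\Big)^2\le k\sum_{l,j}(\alpha_{l,j}-\alpha_{l,j}')^2\le k\Big(\frac{576k}{K^2}+4\zeta k^2\Big)\le\frac15.$$

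Thus $\alpha_k\ge1-\sum_l|\alpha_l-\alpha_l'|>1/2$, and Alice recovers $j_k$ from $x$.

During a block of $m$ rounds, the messages of one end agent depend only on what the other sent in earlier blocks. Alice and Bob can therefore simulate $r$ blocks with $2r$ messages, Alice speaking last and appending the answer. This uses at most $2rmB+1$ bits. If $2r\le k-2$ and $b$ is a sufficiently large multiple of $k^2mB$, we contradict the cited bound.

*Theorem 4:* There is $C=C(m,\sigma,\varepsilon)$ such that, if $n\ge C\log(2B)$, solving (1) on the bidirectional path of diameter $m$ takes $\Omega(mK)$ rounds.

### *B. Tree protocols and locks*

The directed bound hides one important agent among decoys, as in [21], and removes rounds in the manner of [22]. Hiding a nearly orthogonal vector from a small summary appears in the one-pass streaming bound of [23]. Our construction must also keep all decoy constraints feasible and keep the depth small.

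Call a vector *Gaussian* if its law is $\mathcal N(0,I_d/d)$. Let $\operatorname{dep}(U;Z)$ be the TV distance between the joint law of $(U,Z)$ and the product of its marginals. We use three elementary facts:

- Replacing $U$ or $Z$ by a function of it does not increase dep.
- Changing the joint law by $\tau$ in TV, while keeping the law of $Z$, changes dep by at most $2\tau$.
- If $V$ is independent of $Z$, then $\operatorname{dep}((V,U);Z)$ is the mean over $V$ of the conditional dep.

Consider a rooted tree with all leaves at the same depth. Leaf $\lambda$ holds a vector $a_\lambda\in\mathbf R^d$ and an independent *coin* $\omega_\lambda$, uniform on $[0,1]$. A *tree protocol* runs in phases. In phase $i$, each node emits a word of $\beta$ bits, and the root's word $\Pi_i$ is then broadcast. A leaf's word is a function of $(a_\lambda,\omega_\lambda,\Pi_{<i})$. An inner node's word is a function of $\Pi_{<i}$ and its children's words in phases up to $i$.

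*Definition 2:* A *planting with margin $\rho$* consists of random leaf vectors $(a_\lambda)$ and a random leaf $\lambda^*$ with the following property. There are a random vector $y$ and a finitely valued random variable $D$ that determines $\lambda^*$. Given $D$, for each $\lambda$, the $d$ coordinate pairs of $(y,a_\lambda)$ are independent centered normal pairs with variances $1/d$ and a common correlation of at least $\rho$.

The planting is *$(t,\beta,\tau)$-hidden* if every tree protocol with $t$ phases and $\beta$-bit words satisfies

$$\operatorname{dep}\big((\Pi_{\le t},\lambda^*);\,(a_{\lambda^*},\omega_{\lambda^*})\big)\le\tau.$$

A *lock* is a complete $b$-ary tree of depth $h\ge2$, with a vector at each node and a coin at each leaf. Put $\alpha=\pi/(2h)$.

- In the *null lock with cover $e$*, the root has vector $e$. Each child of a node with vector $s$ has vector $s\cos\alpha+\xi\sin\alpha$, with a fresh Gaussian $\xi$.
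- In the *planted lock with cover $e$, content $e'$ and path $J=(v_0,\dots,v_h)$*, node $v_k$ has vector $s_k=e\cos k\alpha+e'\sin k\alpha$. The other nodes follow the null rule.

The planted path turns from $e$ all the way to $e'$. Yet if $e$ and $e'$ are independent Gaussians, each single step has the null law. Indeed, $s_{k+1}=s_k\cos\alpha+\xi\sin\alpha$, where $\xi=-e\sin k\alpha+e'\cos k\alpha$ is Gaussian and independent of $s_k$.

*Lemma 3:* Let each node of a lock emit one word of $L$ bits. At a leaf it is a function of the vector and coin, and at an inner node a function of the children's words. Let $e,e'$ be Gaussian and $J$ uniform, all independent, and let $\omega$ be the coin of $v_h$. Let $P$ be the law of the root's word in the planted lock given $(e,e',J,\omega)$. Let $Q$ be its law in the null lock given $e$. Then

$$\mathbb E\,\mathrm{TV}(P,Q)\le h\sqrt{L/b}.$$

*Proof:* Let $Q_v(s)$ be the law of the word of node $v$ when $v$ has vector $s$ and its subtree is null. Let $Q_v(s,j,x)$ be that law when the word of the $j$-th child is set to $x$. Put

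$$\varphi(v,s,j,x)=\mathrm{TV}\big(Q_v(s,j,x),Q_v(s)\big).$$

In a null subtree, the children's words $W_1,\dots,W_b$ are independent given $s$. Their mutual informations with the word of $v$ therefore sum to at most $L\ln2$. Pinsker's and Jensen's inequalities give, for all $v$ and $s$,

$$\frac1b\sum_j\mathbb E\,\varphi(v,s,j,W_j)\le\sqrt{L/b}. \tag{12}$$

In the planted lock, let $U_k$ be the word of $v_k$, and let $v_{k+1}$ be its child number $j_k$. Let $\Delta_k$ be the expected TV distance between $Q_{v_k}(s_k)$ and the law of $U_k$ given $(e,e',J,\omega)$. The other children of $v_k$ have null subtrees, so convexity gives

$$\Delta_k\le\mathbb E\,\varphi(v_k,s_k,j_k,U_{k+1}).$$

Replace $U_{k+1}$ by a sample from $Q_{v_{k+1}}(s_{k+1})$. This changes the right side by at most $\Delta_{k+1}$. For $k=h-1$ it changes nothing, since $U_h$ already has that law given $(e,e',J)$.

Given $(v_k,s_k)$, the index $j_k$ is uniform and $s_{k+1}$ independently follows the null rule. So (12) bounds the new expectation. Hence $\Delta_k\le(h-k)\sqrt{L/b}$ for all $k<h$. ∎

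### *C. Composing two plantings*

Take independent plantings $((a_\lambda),\lambda^*)$ and $((a_\mu'),\mu^*)$ on trees $\mathcal T_1$ and $\mathcal T_2$ of equal depth. Let $N_2$ be the number of leaves of $\mathcal T_2$. The *product tree* consists of the pairs $(v,v')$ of nodes of equal depth, and the parent of a pair is the pair of parents.

Choose one uniform path $J$, and make each leaf $(\lambda,\mu)$ of the product tree the root of a lock:

- If $\lambda\ne\lambda^*$, the lock is null with cover $a_\lambda$.
- If $\lambda=\lambda^*$, the lock is planted with cover $e:=a_{\lambda^*}$, content $a_\mu'$ and path $J$. Call these $N_2$ locks *special*.

The locks use independent noise. The new distinguished leaf is $(\lambda^*,\mu^*,J)$, and its vector is $a'_{\mu^*}$. The depth has grown by only $h$, but the numbers of hidden phases add.

*Lemma 4:* Let the first planting have margin $\rho_1$ and be $(t_1,N_2\beta,\tau_1)$-hidden. Let the second have margin $\rho_2$ and be $(t_2,\beta,\tau_2)$-hidden. Put $\tau_0=N_2h\sqrt{(t_1+1)\beta/b}$. Then the composition has margin $2^{-2/h}(\rho_1^{-2}+\rho_2^{-2})^{-1/2}$ and is

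$$(t_1+t_2+1,\ \beta,\ 2\tau_0+2\tau_1+\tau_2)\text{-hidden}.$$

*Proof:* **Margin.** Let $y_i,D_i$ be the variables of Definition 2 for the two plantings. Take $D=(D_1,D_2,J)$ and $y=(\rho_2y_1+\rho_1y_2)/\sqrt{\rho_1^2+\rho_2^2}$.

Given $D$, every cover and every content has correlation at least $(\rho_1^{-2}+\rho_2^{-2})^{-1/2}$ with $y$. So does every vector on a planted path, because $\cos k\alpha+\sin k\alpha\ge1$ and both terms are nonnegative. Each null step preserves the variance and multiplies the correlation by $\cos\alpha$. Finally, $-\ln(\cos\alpha)/\alpha^2$ is increasing and $\alpha\le\pi/4$, which gives $\cos^h\alpha\ge2^{-2/h}$.

**The first $t_1+1$ phases.** Fix a tree protocol on the composition, and define:

- $O$: the first planting, with all vectors and coins in the nonspecial locks;
- $Z$: the second planting, the path $J$, and the coins $\omega_\mu'$ at the end of $J$ in the special locks;
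- $W$: the words of the roots of the special locks in the first $t_1+1$ phases.

Then $O$ and $Z$ are independent. By induction over phases, $V=(O,W)$ determines all words of the product tree in these phases. Let $\pi(O,w)$ be the value of $\Pi_{\le t_1}$ computed from $(O,w)$. The same induction shows that

$$W=w\iff\text{each special lock }\mu\text{, fed the broadcasts }\pi(O,w),\text{ emits }w_\mu. \tag{13}$$

Compare this with a *null experiment*, in which the special locks are null with cover $e$, and $Z$ is drawn independently and not used. For fixed broadcasts $\pi$, let $p_\pi(w)$ and $q_\pi(w)$ be the probabilities that the special locks emit $w$ in the true and null experiments, given $(\lambda^*,e,Z)$. By (13), the TV distance between the two laws of $(V,Z)$ equals

$$\mathbb E_{\rm null}\Big(1-\frac{p_{\Pi_{\le t_1}}(W)}{q_{\Pi_{\le t_1}}(W)}\Big)^+. \tag{14}$$

The null experiment is a tree protocol on $\mathcal T_1$ with words of $N_2\beta$ bits. Node $v$ simulates all nodes $(v,v')$, and leaf $\lambda$ generates its null locks from $(a_\lambda,\omega_\lambda)$. The integrand in (14) lies in $[0,1]$. It is a function of $(\Pi_{\le t_1},\lambda^*)$, of $(e,\omega_{\lambda^*})$, and of the independent variable $Z$. At a cost of $\tau_1$, we may therefore make the first two pairs independent.

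For each fixed $(\pi,\lambda^*)$, the expectation then becomes $\mathbb E\,\mathrm{TV}(p_\pi,q_\pi)$. Both laws are products over the $N_2$ special locks. With $\pi$ fixed, Lemma 3 applies to each lock with $L=(t_1+1)\beta$. So (14) is at most $\tau_0+\tau_1$.

In the null experiment $V$ and $Z$ are independent. Thus the true law of $(V,Z)$ is within $\tau_0+\tau_1$ of a product law with the same $Z$-marginal.

**The last $t_2$ phases.** By (13), conditioning on $W$ imposes a separate condition on each special lock. Given $(V,Z)$, these locks are therefore independent, and the law of lock $\mu$ depends only on $(V,J,a_\mu',\omega_\mu')$. We can generate the true experiment by drawing $(V,Z)$ and then resampling each special lock from this law with an extra coin. On conditions of probability zero, use any fixed law.

Apply the same procedure to the product law of $(V,Z)$ found above. This changes the experiment by at most $\tau_0+\tau_1$. Now $(V,J)$ is independent of the second planting and its coins, and we fix its value.

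The remaining $t_2$ phases form a tree protocol on $\mathcal T_2$ with $\beta$-bit words:

- Node $v'$ emits the word of $(v^*,v')$, where $v^*$ is the node of the same depth on the path to $\lambda^*$.
- All other nodes of the product tree can be simulated by anyone from $O$ and the broadcasts. All earlier words of the product tree are known from $V$.
- Leaf $\mu$ builds and simulates its lock from $a_\mu'$, $\omega_\mu'$ and its extra coin. The two coins are encoded as one.

Since the second planting is hidden, the modified experiment satisfies

$$\operatorname{dep}\big((V,J,\Pi_{\le t_1+t_2+1},\mu^*);\,(a'_{\mu^*},\omega'_{\mu^*})\big)\le\tau_2.$$

Returning to the true experiment adds at most $2(\tau_0+\tau_1)$. The first argument determines the new distinguished leaf, and the second is that leaf's vector and coin. ∎

*Lemma 5:* For integers $q\ge0$, $h\ge2$ and for $\tau\in(0,1)$, there is $C=C(q,h,\tau)$ with the following property. For all $\beta$ and $d$, some tree of depth $qh$ with at most $(2\beta)^C$ leaves carries a $(2^q-1,\beta,\tau)$-hidden planting with margin $2^{-q(1/2+2/h)}$.

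*Proof:* For $q=0$, take one node with a Gaussian vector. For the induction step, first choose the second planting with parameters $(\beta,\tau/5)$. Then choose the first with parameters $(N_2\beta,\tau/5)$, and let $N_1$ be its number of leaves. Apply Lemma 4 with $b=\lceil25N_2^2h^2\,2^q\beta/\tau^2\rceil$, so that $\tau_0\le\tau/5$. The new tree has $N_1N_2b^h$ leaves, which is polynomial in $\beta$. ∎

### *D. The directed network*

Let $q\ge1$ and $h\ge2$ be integers with

$$2qh\le m,\qquad\rho:=2^{-q(1/2+2/h)}\ge128/K. \tag{15}$$

Put $m'=\lfloor m/4\rfloor$ and $t=2^q-1$. Take the planting of Lemma 5 with $\beta=m'B$ and $\tau=1/10$. Direct all tree edges toward the root. Add a directed path of $m'$ links from the root to a hub, and add links from the hub to every tree node. This graph is strongly connected, with diameter at most $qh+2m'\le m$.

Give leaf $\lambda$ the affine function

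$$p^\lambda(x)=\rho/16-\tfrac12\langle a_\lambda,x\rangle.$$

Let $N_0$ be the number of leaves, and suppose $d\ge C_0\rho^{-2}\log(2N_0)$ for a large absolute constant $C_0$. Gaussian concentration and a union bound, applied given $D$, show that with probability at least $9/10$,

$$\|y\|\le2,\qquad\|a_\lambda\|\le2,\qquad\langle y,a_\lambda\rangle\ge\rho/2\quad\text{for all }\lambda.$$

On this event the reduction applies with $x^\circ=y/4$. By (11) and (15), every $\varepsilon$-solution then has

$$\|x\|\le1,\qquad\langle a_{\lambda^*},x\rangle\ge\rho/16. \tag{16}$$

Consider a protocol with at most $tm'$ rounds, extended arbitrarily to inadmissible inputs, and fix its randomness. Divide time into blocks of $m'$ rounds. The hub's messages in a block depend only on the root's messages in earlier blocks. So the protocol is a tree protocol with $t$ phases and $\beta$-bit words, and the hub's output is a function of $\Pi_{\le t}$.

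Up to TV distance $1/10$, this output is independent of the Gaussian vector $a_{\lambda^*}$. Hence (16) holds with probability at most $1/10+e^{-d\rho^2/512}\le1/5$. This bound survives averaging over the protocol's randomness. A protocol solving (1) would give (16) with probability at least $(9/10)(2/3)$. Thus more than $tm'$ rounds are needed.

It remains to choose $q$ and $h$. Let $\Lambda=\log(K/128)\ge2$ and suppose $m\ge8\log K$. Take

$$h=\lfloor m/(4\Lambda)\rfloor,\qquad q=\lfloor2\Lambda/(1+4/h)\rfloor.$$

Then $h\ge2$, $q\ge1$, and (15) holds. Since $h\ge m/(8\Lambda)$, we have $q\ge2\Lambda-64\Lambda^2/m-1$. We have proved the following.

*Theorem 5:* Let $m\ge8\log K$. There is $C=C(m,\sigma,\varepsilon)$ such that, whenever $n\ge C\log(2B)$, some strongly connected directed graph of diameter at most $m$ requires

$$\Omega\big(mK^{\,2-64(\log K)/m}\big)$$

rounds to solve (1), even if all $f^i$ and $g^i$ are affine. The constant implied by $\Omega$ is absolute.

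*Remark 1:* The constant $C$ from Lemma 5 is very large. For large $K$ and $m\ge K^4$, polynomial dimension suffices. Let $r=\lfloor(K/512)^2\rfloor-1$ and $h=r$. Starting from one node, apply Lemma 4 $r$ times, each time taking $\mathcal T_2$ to be a path with a single Gaussian leaf. Then $N_2=\rho_2=1$ and $t_2=\tau_2=0$.

Choose $b$ so that $\tau_0\le2^{-r}/20$, which needs only $\log b=O(r+\log\beta)$. The result is $(r,\beta,1/10)$-hidden, has depth $r^2$, and has margin at least $1/(4\sqrt{r+1})\ge128/K$. The argument above gives $\Omega(mK^2)$ rounds already in dimension $O(K^8+K^6\log(mB))$.

For $B\le(2n)^{C'}$, the condition $n\ge C\log(2B)$ holds for all large $n$. Theorems 1–5 therefore combine as follows, where in part 3 we let $\theta$ tend to zero slowly in Theorem 3.

*Corollary 1:* For $\sigma,\varepsilon\in(0,1/4]$ and $K=1/(\sigma\varepsilon)\ge512$:

1. $\mathsf R_{\rm bi}=\Theta(mK)$ for all $m\ge1$.
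2. $\mathsf R_{\rm dir}=\Theta(mK^2)$ for all $m\ge\log^2K$.
3. As $K\to\infty$, $\mathsf R_{\rm dir}=mK^{1+o(1)}$ if $m/\log K\to0$, and $\mathsf R_{\rm dir}=mK^{2-o(1)}$ if $m/\log K\to\infty$.

## VI. CONCLUSION

We determined the order of the worst-case number of rounds for optimization with local constraints on bidirectional networks, and on directed networks with diameter bound at least $\log^2K$. Replies along links give $mK$ rounds, whatever the number of agents. Without replies, the exponent of $K$ passes from 1 to 2 at logarithmic diameter, and switching on delayed feasibility information eventually becomes optimal.

Several questions remain. We have not determined the exponent for $m=\Theta(\log K)$, or the smallest networks that force quadratic complexity. With self-loops added, our hard graphs admit doubly stochastic weights as used in [3]: average the identity and the permutation matrices of cycles covering all links. However, their in-degrees and out-degrees differ, and the case of equal degrees is open. Finally, the two fast protocols use local proximal steps, and we have not bounded the number of subgradient evaluations needed to implement them.
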